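# HOW MUCH ADAPTIVE SAMPLING DOES IT TAKE TO BREAK FIXED-TIME BH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Benjamini–Hochberg procedure (BH) with fixed-time p-values loses its guarantee when an evaluator uses the data to decide which leaderboard comparisons to resample. We determine how large its false discovery rate (FDR) can become when each of $m$ claims receives $b$ burn-in samples and only $T$ further samples are allocated adaptively. After a long burn-in with sparse true claims, the worst-case inflation is an explicit function of the adaptive budget per discovery. It grows first as a cube root and then as a logarithm, and it is the same for Gaussian and bounded scores. Under the global null, the FDR moves from $\alpha$ to one at the scale $T\asymp b/\log m$, less than the burn-in of a single claim. After a short burn-in, with Gaussian scores and $T=m^\theta$, the worst-case global-null FDR is instead a staircase with steps of height $\alpha$. We also find the limiting error of greedy min-p sampling, which is smaller from the first step on. The upper bounds hold for all allocation and stopping rules, and the matching allocations run BH only once.

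## 1 INTRODUCTION

A leaderboard typically gives every comparison an initial batch of samples and then spends extra effort on the close ones. Anonymous (2027) models this as sequential testing of directed pairwise claims. That paper shows by a repeated-look construction that fixed-time BH is not anytime-valid, and it reports simulated error rates of 0.3–0.4 when the evaluator keeps resampling the smallest p-value. It then replaces BH by e-BH and studies how allocation affects power.

We ask how allocation affects the error. How many adaptive samples does it take to double the FDR? Does a longer burn-in protect against this? Is min-p sampling the most damaging rule? The answer, in brief:

> *The worst-case error of fixed-time BH is an explicit function of the adaptive budget, and a vanishing fraction of the data is enough to multiply it.*

Our contributions are as follows.

1. We bound the number of nulls that any allocation can push below a p-value threshold. For Gaussian scores the bound holds at every $m$, $b$ and $T$ (Proposition 1).
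2. After a long burn-in, we show that the bound is attained, including its constant (Propositions 2 and 3). This gives the exact limiting worst-case FDR for sparse leaderboards, a sharp cube-root law for dense ones, and the critical budget under the global null (Propositions 4–6). It also gives a correction that restores asymptotic validity (Corollary 1).
3. After a short burn-in, we derive the staircase and the limiting error of min-p sampling (Proposition 7).

## 2 Budgeted Leaderboard Model

There are $m$ directed claims, each with its own samples. The standardized score differences of claim $h$ are
$$X_{h,i}=\mu_h+\xi_{h,i},\qquad i=1,2,\dots$$
The $\xi_{h,i}$ are i.i.d. with mean zero and variance one. Their law is fixed and is either standard normal or bounded. A claim is *null* if $\mu_h\le0$ and a *tie* if $\mu_h=0$. There are $m_0$ nulls. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. The fixed-time p-value after $n$ samples is
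$$p_{h,n}=\bar\Phi(Z_{h,n}),\qquad Z_{h,n}=n^{-1/2}\sum_{i\le n}X_{h,i}.$$

Every claim first receives $b$ samples; this is round 0. In each round $j=1,\dots,T$, an *allocation* samples one claim or idles. It may use all past data and independent randomization.

Fix $\alpha\in(0,1/2)$. At round $j$, BH sorts the current p-values and rejects the smallest $R_j=\max\{k:p_{(k)}\le\alpha k/m\}$ of them, with $\max\emptyset=0$ (Benjamini & Hochberg, 1995). Let $\mathrm{FDP}_j$ be the fraction of these rejections that are null, or zero if there are none. We study
$$\mathrm{FDR}^\star=\sup\ \mathbb E[\mathrm{FDP}_\tau],$$
where the supremum is over allocations and stopping times $\tau\le T$. Let $V^\star(t)$ be the number of nulls whose current p-value is at most $t$ in at least one of the rounds $0,\dots,T$.

Limits are taken as $m\to\infty$, and "whp" means with probability tending to one. The burn-in is *long* if $b/\log m\to\infty$ for Gaussian noise, or $b/\log^3m\to\infty$ for bounded noise. The non-null claims are *strong* if $b\mu_h^2/\log m\to\infty$ uniformly over them.

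## 3 A Finite-Sample Bound for Every Allocation

An allocation can inspect all claims and spend its budget on any of them. Nevertheless, the number of nulls it brings below a threshold has a Poisson-type upper tail. For $D>0$, put
$$a_D=e^D-1-D,\qquad J(D)=\frac{De^D-e^D+1}{a_D}.$$

**Proposition 1 (Budgeted crossing bound).** *Let $0<t<1/2$, $z=\bar\Phi^{-1}(t)$ and $D>0$, and define*
$$\Lambda(t,D)=m_0t+m_0\frac{\varphi(z)}{z}\big(J(D)-1\big)+\frac{T\,(z^2+e^D-1)}{2b\,a_D}.\tag{1}$$
*For Gaussian noise, all means, all allocations and all $\lambda\ge0$,*
$$\mathbb E\big[(1+\lambda)^{V^\star(t)}\big]\le e^{\lambda\Lambda(t,D)}.\tag{2}$$
*In particular, $\mathbb E V^\star(t)\le\Lambda(t,D)$. For bounded noise, a long burn-in and fixed $D$, the same holds with $(1+o(1))\Lambda$ in place of $\Lambda$, uniformly in $t\in[\alpha/m,\alpha]$. The proof is in Appendix A.*

The first term of (1) counts nulls that are already significant after burn-in. The second accounts for near misses, and the third charges a fixed amount per adaptive sample. The parameter $D$ sets how near a miss must be to count.

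## 4 The Inflation Curve after a Long Burn-In

Define the normalized budget at threshold $t$ by
$$B(t)=\frac{T\log(1/t)}{b\,mt}.$$
This is the budget per expected null below $t$, in units of $b/\log(1/t)$ samples. For $D>0$, let
$$w(D)=\frac{D}{1-e^{-D}},\qquad \beta(D)=e^D-1-Dw(D)=w(D)\,\frac{2\cosh D-2-D^2}{D}.\tag{3}$$
Both functions increase continuously to infinity, $w$ from 1 and $\beta$ from 0. The *inflation curve* $W$ is defined by
$$W(\beta(D))=w(D),\qquad W(0)=1.$$
Expanding (3) gives
$$W(B)-1\sim(3B/2)^{1/3}\quad(B\to0),\qquad W(B)=\log B+o(1)\quad(B\to\infty).$$

Table 1: Values of the inflation curve, computed from (3).

| Inflation $W(B)$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Normalized budget $B$ | 0.00067 | 0.086 | 0.73 | 7.3 | 117.5 |
| Window ratio $e^D$ | 1.21 | 2.40 | 4.92 | 16.8 | 143 |

### 4.1 Upper Bound and Extremal Allocation

**Proposition 2 (No allocation exceeds the curve).** *Let the burn-in be long. Suppose $t_0\to0$, $mt_0\to\infty$ and $B(t_0)=O(1)$. For every $\eta>0$, uniformly over means and allocations, whp*
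$$V^\star(t)\le\big(W(B(t))+\eta\big)\,mt\qquad\text{for all }t\in[t_0,\alpha].$$
*On this event, $\mathrm{FDP}_j\le\alpha W\big(B(\alpha R_j/m)\big)+\eta$ at every round with $\alpha R_j/m\ge t_0$.*

The curve is attained by a *window allocation* with parameters $(t,D,K)$. With $z=\bar\Phi^{-1}(t)$, call a claim active if
$$z-D/z<Z_{h,n}<z$$
and it has had fewer than $\lfloor 2Kb/z^2\rfloor$ adaptive samples. Sample the active claim with the smallest p-value, and idle if there is none. Thus a claim is retired when its p-value reaches $t$ and abandoned when it exceeds about $e^Dt$. The cap $K$ is a technical convenience.

**Proposition 3 (Window allocation attains the curve).** *Let the burn-in be long, with $(1-o(1))m$ ties and all other claims strong. Suppose $t\to0$, $mt\to\infty$ and $\liminf B(t)>\beta(D)$. For every $\eta>0$ and all large fixed $K$, the window allocation whp finishes within budget and leaves at least $(w(D)-\eta)mt$ ties with p-value at most $t$.*

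Both proofs are in Appendix B. Retiring claims at a fixed bar is also how the guarded threshold reallocation of Anonymous (2027) recovers power. Used with fixed-time p-values, the same device maximizes the error.

### 4.2 Worst-Case FDR

The following three results are proved in Appendix C.

**Proposition 4 (Sparse leaderboards).** *Let the burn-in be long, with $s$ strong claims and $m-s$ ties, where $s\to\infty$ and $s=o(m)$. If*
$$\frac{T\log(m/s)}{b\,s}\to\sigma\in[0,\infty),$$
*then $\mathrm{FDR}^\star$ converges to the unique $f\in[\alpha,1)$ satisfying*
$$f=\alpha\,W\!\left(\frac{\sigma(1-f)}{\alpha}\right).\tag{4}$$

At $\alpha=0.05$, doubling the FDR therefore takes $T\approx0.041\,bs/\log(m/s)$. The largest leaderboard in Anonymous (2027) has $m=2450$ and $s=144$. At these sizes the limit formula gives $T\approx2b$, which is less than 0.1% of the burn-in data.

**Proposition 5 (Dense leaderboards).** *Let the burn-in be long. Suppose the fraction of ties tends to $\pi_0\in(0,1)$, all other claims are strong, and $T/(mb)\to\varepsilon$. Put $t_*=\alpha(1-\pi_0)/(1-\alpha\pi_0)$ and $z_*=\bar\Phi^{-1}(t_*)$. As $\varepsilon\downarrow0$, both $\liminf_m\mathrm{FDR}^\star$ and $\limsup_m\mathrm{FDR}^\star$ equal*
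$$\alpha\pi_0+(1+o(1))\,\frac{1-\alpha\pi_0}{1-\pi_0}\left(\frac34\,\pi_0^2\,\varphi(z_*)^2\,\varepsilon\right)^{1/3}.$$

**Proposition 6 (Critical budget under the global null).** *Let the burn-in be long and all claims be ties. If $T\log m/b\to0$, then $\mathrm{FDR}^\star\to\alpha$. If $T\log m/b\to\infty$, then $\mathrm{FDR}^\star\to1$.*

### 4.3 A Budget-Aware Correction

Since $B(t)$ depends only on the design, the inflation can be corrected without knowing the allocation.

**Corollary 1 (Budget-corrected BH).** *In the setting of Proposition 2, reject all current p-values that are at most the largest $t\in[t_0,\alpha]$ satisfying*
$$mt\,W(B(t))\le\alpha\,\#\{h:\text{the current p-value of }h\text{ is at most }t\}.$$
*Reject nothing if there is no such $t$. For every $\eta>0$, whp the false discovery proportion is at most $\alpha+\eta$ in all rounds.*

*Proof.* By Proposition 2 and $W\ge1$, whp the number of false rejections is at most $(1+\eta)\,mt\,W(B(t))$. Divide by the number of rejections. □

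Proposition 3 shows that $W$ cannot be lowered in this estimate of the null count.

For comparison, a mixture of one-sided Gaussian likelihood ratios is at most $\exp(\max(Z,0)^2/2)$. It can reach an e-BH threshold $1/t$ only if $p\le t/\sqrt{4\pi\log(1/t)}$. Plain e-BH thus pays a factor that diverges as $t\to0$, whereas a bounded normalized budget requires only a bounded factor.

## 5 A Staircase after a Short Burn-In

When $b$ is fixed, one further sample changes an extreme p-value by a power of $m$. Different sample sizes then act as independent chances to reject, and the budget determines how many of these chances can be reached.

**Proposition 7 (Staircase law).** *Let the noise be Gaussian, $b$ be fixed, and all claims be ties. Let $T=m^{\theta+o(1)}$, where $0<\theta<1$ and $b/(1-\theta)$ is not an integer. Put*
$$L=\Big\lfloor\frac{b}{1-\theta}\Big\rfloor-b+1.$$

1. *$\mathrm{FDR}^\star\to\min\{1,L\alpha\}$.*
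2. *The greedy rule, which always samples the smallest current p-value and stops at the first BH rejection, has FDR tending to $1-(1-\alpha)e^{-(L-1)\alpha}$.*

*The proof is in Appendix D.*

The mechanism is as follows. A tie whose p-value will be of order $1/m$ at sample size $n$ already has a p-value of about $m^{-b/n}$ after burn-in. It can therefore be found by following the best $m^{1-b/n}$ claims, and no allocation finds it at a polynomially smaller cost.

For $b=2$, the steps occur at $\theta=1/3,\ 1/2,\ 3/5,\dots$ Below the first step, fixed-time BH is asymptotically valid under the global null for every allocation and stopping rule.

For $L\ge2$, the greedy limit is strictly below the worst case. Greedy sampling can improve only the smallest p-value, while BH can also be triggered by several moderately small ones.

**Remark (Stopping adds nothing).** The upper bounds in Propositions 4–7 hold for $\mathbb E\max_j\mathrm{FDP}_j$. The matching allocations compute BH only at round $T$. In these limits, allocation alone produces the entire inflation.

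## 6 Related Work

Robbins (1952) asked how much a single test is inflated when its sample may be extended. Armitage et al. (1969) and Siegmund (1985) study repeated testing up to a maximal sample size, and Mattner (2011) finds the effect of one optional observation. Proschan & Hunsberger (1995) and Graf et al. (2014) compute worst-case errors when sample sizes are changed at one interim analysis. Reinagel (2023) simulates the practice of extending studies whose p-values lie in a window near significance, so the window rule itself is not new. McCloskey & Michaillat (2022) derive corrected critical values from an optimal-stopping model of p-hacking. Our problem differs in that one budget is shared, fully sequentially, among a growing family of tests.

The closest FDR result is that of Posch et al. (2009). They show that data-dependent stopping is asymptotically harmless, away from the global null, when all hypotheses are extended together. Propositions 4 and 5 show that this fails when hypotheses are extended separately, and they give the sharp size of the failure. Su (2018) bounds a different source of inflation, namely adversarial non-null p-values alongside valid null ones.

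Jamieson & Jain (2018), Xu et al. (2021), Lin et al. (2026) and Anonymous (2027) construct procedures that are valid at every budget. The last three use e-BH (Wang & Ramdas, 2022). Our potential function comes from the standard smooth-fit method of optimal stopping (Peskir & Shiryaev, 2006).

## Limitations

We assume independent samples and known variance. The sharp results are asymptotic, and we have not measured their finite-sample accuracy. Because $W$ grows logarithmically, an FDR near one after a long burn-in requires a normalized budget of about $e^{1/\alpha}$. The practical concern is therefore a few-fold inflation.

Proposition 1 covers Gaussian burn-ins between the fixed and long regimes, but we do not find the sharp limit there. Proposition 7 excludes the step locations and is specific to Gaussian scores. The simulations of Anonymous (2027), with $b=2$ and $T>m$, lie outside both regimes.

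## Classical Results Used

Besides Donsker's theorem and elementary tail bounds, we use four results.

- **Cramér** (Petrov, 1975, Chapter VIII). For a tie with bounded noise, $\Pr(Z_{h,b}\ge x)/\bar\Phi(x)\to1$ as $b\to\infty$, uniformly in $x\le x_b$, whenever $x_b=o(b^{1/6})$.
- **Simes** (1986). For independent uniform p-values, BH at level $a\le1$ makes a rejection with probability exactly $a$. For independent super-uniform p-values, the probability is at most $a$.
- **Ballot identity** (Takács, 1967). If $\Gamma_k$ are the arrival times of a unit-rate Poisson process, then $\Pr(\exists k:\Gamma_k\le ak)=\min\{1,a\}$ for $a>0$.
- **Hypercontractivity** (Nelson, 1973). If $Z,Z'$ are jointly normal and standardized with correlation $c$, then $\|\mathbb E[F(Z')\mid Z]\|_{1+x}\le\|F(Z')\|_{1+c^2x}$ for $x>0$.

## A The Crossing Bound

*Proof of Proposition 1. Step 1 (potential).* Fix a null claim and put $Y_n=z(z-Z_{h,n})$, so that $p_{h,n}\le t$ exactly when $Y_n\le0$. Let
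$$\tilde g(y)=\frac{e^{D-y}-1-(D-y)}{a_D},\qquad g(y)=\tilde g(y)\mathbf 1\{y\le D\}.$$
Then $0\le g\le\tilde g$, the function $g$ is nonincreasing, and $g(0)=1$.

*Step 2 (one sample).* Put $\delta=1-\sqrt{n/(n+1)}$, which satisfies $\frac1{2(n+1)}\le\delta\le\frac1{2n}$. Given $Y_n=y$, we have $Y_{n+1}=y+\Delta$ with
$$\Delta=\delta(z^2-y)-\frac{zX_{h,n+1}}{\sqrt{n+1}}.$$
We claim that for $y>0$ and $n\ge b$,
$$\mathbb E\,g(y+\Delta)\le g(y)+\gamma,\qquad \gamma:=\frac{z^2+e^D-1}{2b\,a_D}.\tag{5}$$
The quantity $y+\Delta$ increases with $y$ and decreases with $\mu_h$, and $g$ vanishes on $[D,\infty)$. It therefore suffices to treat $\mu_h=0$ and $0<y\le D$.

In that case $\mathbb E\Delta\le z^2/(2b)$, and
$$\mathbb Ee^{-\Delta}=\exp\Big(\delta y-\delta z^2+\frac{z^2}{2(n+1)}\Big)\le e^{\delta y}\le1+\delta(e^y-1).$$
Hence
$$a_D\big(\mathbb E\tilde g(y+\Delta)-\tilde g(y)\big)=e^{D-y}\big(\mathbb Ee^{-\Delta}-1\big)+\mathbb E\Delta\le\frac{e^D-1+z^2}{2b}.$$
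Since $g\le\tilde g$ and $g(y)=\tilde g(y)$, this proves (5).

*Step 3 (burn-in).* Let $G_h(j)=1$ if the p-value of $h$ has been at most $t$ in some round up to $j$. Otherwise let $G_h(j)$ be $g$ evaluated at the current $Y$. The mean of $G_h(0)=\min\{1,g(Y_b)\}$ is largest for a tie. Using $\varphi(z-y/z)\le\varphi(z)e^y$,
$$\mathbb EG_h(0)\le t+\frac{\varphi(z)}z\int_0^Dg(y)e^y\,dy=t+\frac{\varphi(z)}z\big(J(D)-1\big)=:g_0.$$

*Step 4 (all claims).* Put $\Pi_j=\prod_{h\text{ null}}(1+\lambda G_h(j))$. Each round changes at most one factor, and this factor is chosen before the new sample is seen. Because $g\ge1$ on $(-\infty,0]$, (5) shows that its conditional mean increases by at most $\lambda\gamma$. Every factor is at least one, so
$$\mathbb E[\Pi_{j+1}\mid\text{past}]\le(1+\lambda\gamma)\Pi_j.$$
The factors of $\Pi_0$ are independent. Thus $\mathbb E\Pi_T\le e^{\lambda(m_0g_0+T\gamma)}=e^{\lambda\Lambda}$. Since $(1+\lambda)^{V^\star(t)}\le\Pi_T$, we obtain (2). Letting $\lambda\downarrow0$ gives the bound on the mean.

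*Step 5 (bounded noise).* Here $0<\bar\Phi^{-1}(\alpha)\le z\le\sqrt{2\log(m/\alpha)}=o(b^{1/6})$. The expansion $\log\mathbb Ee^{u\xi}=u^2/2+O(u^3)$ adds $O_D(z^3b^{-3/2})=o(\gamma)$ to (5). Also,
$$\mathbb EG_h(0)=\int_0^D(-g'(y))\Pr(Z_{h,b}\ge z-y/z)\,dy,$$
so Cramér's theorem changes Step 3 by a factor $1+o(1)$. Step 4 is unchanged. □

## B The Inflation Curve

Direct substitution in (3) gives
$$J(D)+\beta(D)/a_D=w(D).\tag{6}$$
Moreover, $J(D)=1+D/3+O(D^2)$ as $D\to0$.

*Proof of Proposition 2.* We replace $m_0$ by $m$ in (1), which only increases $\Lambda$. Fix $\eta'\in(0,1)$.

*Step 1 (choice of $D$).* We have
$$\frac{\Lambda(t,D)}{mt}=1+\frac{\varphi(z)}{zt}\big(J(D)-1\big)+\frac{B(t)}{a_D}\cdot\frac{z^2+e^D-1}{2\log(1/t)}.\tag{7}$$
For fixed $D$, the two ratios involving $z$ are bounded on $(0,\alpha]$ and tend to one as $t\to0$.

The function $B$ is decreasing, so it is at most a constant $B_0$ on $[t_0,\alpha]$. By (6), $J(0+)=1$ and compactness, there is a finite set $\mathcal D$ such that
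$$\min_{D\in\mathcal D}\big(J(D)+B/a_D\big)\le W(B)+\eta'\qquad\text{for all }B\in[0,B_0].$$
Hence, for some fixed small $t_1>0$ and all $t\in[t_0,t_1]$,
$$\min_{D\in\mathcal D}\Lambda(t,D)\le\big(W(B(t))+2\eta'\big)mt.\tag{8}$$
On $[t_1,\alpha]$ we have $B(t)\le B(t_1)\to0$, because $t_0\to0$. After adding one sufficiently small $D$ to $\mathcal D$, (8) holds on this interval too, for large $m$.

*Step 2 (concentration).* Markov's inequality and (2) with $\lambda=\eta'$ give
$$\Pr\big(V^\star(t)\ge(1+\eta')\Lambda\big)\le e^{-\eta'^2\Lambda/3}\le e^{-\eta'^2mt/3}.$$
For bounded noise, $\Lambda$ carries the additional factor $1+o(1)$. Apply this at the grid points $t_0(1+\eta')^i$ below $\alpha$, and at $\alpha$. The failure probabilities sum to $o(1)$, since $mt_0\to\infty$.

Now round any $t$ up to the grid. Since $V^\star$ is nondecreasing and $W\circ B$ is nonincreasing, whp
$$V^\star(t)\le(1+\eta')^3\big(W(B(t))+2\eta'\big)mt\qquad\text{for all }t\in[t_0,\alpha].$$
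Taking $\eta'$ small gives the first claim. The second follows from $\mathrm{FDP}_j\le V^\star(\alpha R_j/m)/R_j$. □

**Lemma B.1 (Strong claims stay rejected).** *Whp every strong claim has $p_{h,n}\le\alpha/m$ for all $n\ge b$.*

*Proof.* The noise is sub-Gaussian. The exponential maximal inequality therefore gives
$$\Pr\Big(\exists n\ge b:\sum_{i\le n}\xi_{h,i}\le-n\mu_h/2\Big)\le e^{-cb\mu_h^2}=o(1/m)$$
for a constant $c>0$. Outside these events, $Z_{h,n}\ge\sqrt b\,\mu_h/2\gg\sqrt{\log m}$. □

*Proof of Proposition 3.* By Lemma B.1, whp no strong claim is active. We analyze the allocation without a budget limit, so that the ties evolve independently, and then check its cost.

*Step 1 (initial positions).* For a tie and fixed $y$, Mills' ratio and Cramér's theorem give $\Pr(Y_b\le y)/t\to e^y$. The law of $Y_b$ on $(0,D)$, divided by $t$, thus converges weakly to $e^y\,dy$.

*Step 2 (diffusion limit).* Put $\rho=z^2/(2b)\to0$. Given $Y_b=y$,
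$$Y_{b+k}=z^2\Big(1-\sqrt{\tfrac b{b+k}}\Big)+y\sqrt{\tfrac b{b+k}}-\frac z{\sqrt{b+k}}\sum_{i=b+1}^{b+k}\xi_{h,i}.$$
For $k=\lfloor u/\rho\rfloor$ with $u\le K$, we have $k/b\le2K/z^2\to0$. By Donsker's theorem, the path converges on $[0,K]$ to
$$Y(u)=y+u+\sqrt2\,\zeta(u),$$
where $\zeta$ is a standard Brownian motion. The same holds for starting points converging to $y$.

Let $\nu$ be the exit time of $Y$ from $(0,D)$. The time $\nu\wedge K$ and the indicator of exit at 0 by time $K$ are almost surely continuous functionals of this path. They are bounded, so their means converge.

*Step 3 (gain and cost).* Both $e^{-Y(u)}$ and $Y(u)-u$ are martingales. Optional stopping gives
$$\chi(y):=\Pr_y(Y(\nu)=0)=\frac{e^{-y}-e^{-D}}{1-e^{-D}},\qquad\mathbb E_y\nu=D(1-\chi(y))-y.$$
Integration yields
$$1+\int_0^D\chi(y)e^y\,dy=w(D),\qquad\int_0^D(\mathbb E_y\nu)\,e^y\,dy=\beta(D).$$
By Steps 1 and 2, a tie ends with $p\le t$ with probability $(w_K+o(1))t$, where $w_K\uparrow w(D)$ as $K\to\infty$. Its number $C_h$ of adaptive samples satisfies $\rho C_h\le K$ and $\mathbb E[\rho C_h]\le(\beta(D)+o(1))t$.

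*Step 4 (summation).* The number of successful ties and the sum $\rho\sum_hC_h$ both have variance $O(mt)$. By Chebyshev's inequality, both are within $o_P(mt)$ of their means. Finally, $mt/\rho\sim T/B(t)$ and $\liminf B(t)>\beta(D)$, so $\sum_hC_h\le T$ whp. □

## C Worst-Case FDR after a Long Burn-In

*Proof of Proposition 4.* The left side of (4) minus the right side is continuous and strictly increasing in $f$. It is nonpositive at $\alpha$ and positive at 1. The root therefore exists and is unique.

*Step 1 (upper bound).* By Lemma B.1, whp $R_j\ge s$ and $\mathrm{FDP}_j=1-s/R_j$ for all $j$. Take $t_0=\alpha s/m$, so that $B(t_0)\to\sigma/\alpha$. Then
$$B(\alpha R_j/m)\le B(t_0)\,s/R_j=B(t_0)(1-\mathrm{FDP}_j).$$
At every round with $\mathrm{FDP}_j\ge f$, Proposition 2 gives
$$\mathrm{FDP}_j\le\alpha W\big(B(t_0)(1-f)\big)+\eta=f+\eta+o(1).$$
Hence $\limsup\mathbb E\max_j\mathrm{FDP}_j\le f$.

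*Step 2 (lower bound).* Fix $f'\in(0,f)$, and put $r=\lfloor s/(1-f')\rfloor$ and $t=\alpha r/m$.

If $\sigma>0$, define $D$ by $\beta(D)=\sigma(1-f)/\alpha$, so that $\alpha w(D)=f$. Since $B(t)\to\sigma(1-f')/\alpha>\beta(D)$, Proposition 3 whp supplies at least $f'r$ ties with $p\le t$. If $\sigma=0$, then $f=\alpha$ and the burn-in alone supplies them.

In either case, at least $s+f'r\ge r$ p-values are at most $\alpha r/m$. Thus $R_T\ge r$, and $\mathrm{FDP}_T\ge1-s/r\to f'$. □

*Proof of Proposition 5.* We let $m\to\infty$ first and then $\varepsilon\to0$. Put
$$d=\Big(\frac{6\varepsilon}{\pi_0\varphi(z_*)}\Big)^{1/3},\qquad x=\frac{\pi_0\varphi(z_*)d}2=\Big(\frac34\pi_0^2\varphi(z_*)^2\varepsilon\Big)^{1/3}.$$
By Lemma B.1, a BH threshold $t=\alpha R_j/m$ corresponds in the limit to the FDP $1-\alpha(1-\pi_0)/t$. This increasing function equals $\alpha\pi_0$ at $t_*$, where its derivative is $(1-\alpha\pi_0)^2/(\alpha(1-\pi_0))$. It therefore suffices to show that the largest attainable threshold is
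$$t_*+(1+o(1))\frac{\alpha x}{1-\alpha\pi_0}.\tag{9}$$

*Step 1 (upper bound).* Use Proposition 1 with $D=z_*d$, and write $\lim_m\Lambda(t,D)/m=\pi_0t+E(t)$. Since $J(D)-1\sim D/3$ and $a_D\sim D^2/2$, we have $E(t)=O(d)$ uniformly on $[\alpha(1-\pi_0)/2,\alpha]$. For $t=t_*+O(d)$,
$$E(t)\sim\pi_0\varphi(z_*)d/3+\varepsilon/d^2=x.$$
Concentration on a fine finite grid, as in Appendix B, shows that the BH thresholds of all rounds satisfy
$$t/\alpha\le1-\pi_0+\pi_0t+E(t)+o_P(1).$$
Equivalently, $t\le t_*+\alpha E(t)/(1-\alpha\pi_0)+o_P(1)$. A threshold above $t_*$ is therefore within $O(d)$ of $t_*$, and hence is at most (9).

*Step 2 (lower bound).* Fix $\eta\in(0,1)$. Use the window $(z-d',z)$, where
$$d'=(1-\eta/3)d,\qquad \bar\Phi(z)=t=t_*+(1-\eta)\frac{\alpha x}{1-\alpha\pi_0}.$$
Consider a tie starting at $Z_{h,b}=z-d'y$ with $0<y<1$. By Donsker's theorem, its value of $(z-Z)/d'$ after $bd'^2u$ further samples converges on $u\in[0,K]$ to
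$$\frac{y+\zeta(u)+z\big(\sqrt{1+d'^2u}-1\big)/d'}{\sqrt{1+d'^2u}}.$$
As $\varepsilon\to0$, this tends uniformly to $y+\zeta(u)$. That process leaves $(0,1)$ at 0 with probability $1-y$, and its mean exit time is $y(1-y)$.

The limiting density of $y$ on $(0,1)$ is $(1+o(1))\varphi(z_*)d'$. By the law of large numbers, the total cost is at most
$$(1+o(1))\,mb\,\pi_0\varphi(z_*)d'^3/6=(1+o(1))(1-\eta/3)^3\,\varepsilon mb,$$
which is within budget. For large $K$ and small $\varepsilon$, at least $(1-\eta/2)xm$ additional ties end with $p\le t$. The limiting fraction of p-values at most $t$ is then at least
$$1-\pi_0+\pi_0t+(1-\eta/2)x>t/\alpha.$$
The final BH threshold is thus at least $t$ whp. Let $\eta\to0$. □

*Proof of Proposition 6. Step 1 (large budget).* Suppose $T\log m/b\to\infty$. Let the integer $r\to\infty$ slowly enough that $r=o(m)$ and $B(\alpha r/m)\to\infty$. Choose $D$ with $w(D)>1/\alpha$. Proposition 3 whp leaves at least $r$ ties with $p\le\alpha r/m$, so BH rejects.

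*Step 2 (small budget).* Suppose $T\log m/b\to0$, and put $t_k=\alpha k/m$. For fixed $D$, the last term of (1) is $o(1)$ uniformly in $k$. Given $\eta\in(0,1)$, a small $D$ therefore gives (2) with $(1+\eta)\alpha k$ in place of $\Lambda(t_k,D)$, for all $k\le m$ and large $m$.

Take $\lambda=1/(2\alpha)-1$. Markov's inequality gives
$$\Pr\big(V^\star(t_k)\ge k\big)\le\big(2\alpha e^{1-2\alpha}\big)^k,$$
which is summable in $k$. The probability that any round has more than $k_0$ rejections is thus arbitrarily small for large $k_0$.

For fixed $k\le k_0$, the number of p-values at most $t_k$ after burn-in has mean $(1+o(1))\alpha k$. It is at most $V^\star(t_k)$, whose mean is at most $(1+\eta)\alpha k$. Since $\eta$ is arbitrary, these two integers are equal whp. A later round with $k$ rejections then implies a rejection at round 0.

The probability of a rejection at round 0 tends to $\alpha$. This follows from Simes' identity and a quantile coupling, since $\Pr(p_{h,b}\le t_k)=(1+o(1))t_k$ uniformly in $k$. Stopping at round 0 attains this limit. □

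## D The Staircase

*Proof of Proposition 7.* Put $N=\lfloor b/(1-\theta)\rfloor$, so that
$$b/(N+1)<1-\theta<b/N.$$
Under the global null, the FDR is the probability of making a rejection.

*Step 1 (sample sizes above $N$ are negligible).* For $t\in[\alpha/m,\alpha]$, let $U(t)$ count the claims observed with $p\le t$ at some sample size above $N$. Let $A_h$ be the event that $p_{h,n}\le t$ for some $N<n\le m$. Let $I_h$ indicate that $h$ receives an adaptive sample. For large $m$ we have $b+T\le m$, and so $U(t)\le\sum_hI_h\mathbf 1_{A_h}$.

To bound $\Pr(A_h)$, cover $[1,m]$ by $O(\log^2m)$ intervals $[k,(1+1/\log m)k]$. With $z=\bar\Phi^{-1}(t)$, the exponential maximal inequality bounds the crossing probability on each interval by
$$\exp\Big(-\frac{z^2}{2(1+1/\log m)}\Big)=O(e^{-z^2/2})=O\big(t\sqrt{\log m}\big).$$
Hence $\Pr(A_h)\le t\log^3m$ for large $m$.

Whether $h$ is ever selected does not depend on its post-burn-in scores. Therefore $\mathbb E[I_h\mathbf 1_{A_h}]=\mathbb E[I_h\psi_h]$, where $\psi_h=\Pr(A_h\mid Z_{h,b})$. Since $\sum_hI_h\le T$, Hölder's inequality gives, for $0<x<1$,
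$$\mathbb EU(t)\le m\,(T/m)^{x/(1+x)}\,\|\psi_1\|_{1+x}.$$

By the Markov property, $\psi_h=\mathbb E[F(Z_{h,N+1})\mid Z_{h,b}]$, where $F(Z_{h,N+1})=\Pr(A_h\mid Z_{h,N+1})\in[0,1]$. The squared correlation of these two statistics is $c^2=b/(N+1)$. Hypercontractivity gives
$$\|\psi_1\|_{1+x}\le\Pr(A_1)^{1/(1+c^2x)}\le\Pr(A_1)^{1-c^2x}\le t\,m^{c^2x+o(1)}.$$
Choose $x$ small enough that $(1-\theta)/(1+x)>c^2$. Then $\mathbb EU(t)\le m^{1-2\delta}t$ for some $\delta>0$, uniformly over $t$ and over allocations. Markov's inequality on a dyadic grid now shows that whp
$$U(t)\le m^{1-\delta}t\qquad\text{for all }t\in[\alpha/m,\alpha].\tag{10}$$

*Step 2 (upper bound).* The variables $q_h=\min_{b\le n\le N}p_{h,n}$ are independent and satisfy $\Pr(q_h\le t)\le Lt$. Suppose (10) holds and some round has $R\ge1$ rejections. Then
$$R':=\#\{h:q_h\le\alpha R/m\}\ge(1-m^{-\delta})R>0.$$
It follows that $q_{(R')}\le\alpha R'/((1-m^{-\delta})m)$. By Simes' inequality, the probability that such an index exists is at most $L\alpha/(1-m^{-\delta})$.

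*Step 3 (paths of extreme claims).* Fix $H\ge1$ and $v$ with $\sqrt{1-\theta}<v<\sqrt{b/N}$. Put $\ell=\sqrt{2\log m}$. For $b\le n\le N$, call $(h,n)$ *extreme* if $p_{h,n}\le H/m$. The expected number of extreme pairs is $LH$.

Given that $(h,n)$ is extreme, $Z_{h,n}/\ell\to1$ in probability. For $b\le k\le N$, put $c_{kn}=\sqrt{\min(k,n)/\max(k,n)}$. The residual $Z_{h,k}-c_{kn}Z_{h,n}$ is independent of $Z_{h,n}$ and has variance at most one. So, under the same conditioning, $Z_{h,k}/\ell\to c_{kn}$. A union bound shows that whp:

- (a) no claim is extreme at two sample sizes;
- (b) every extreme $(h,n)$ has $Z_{h,k}>v\ell$ for all $b\le k\le n$.

The claims are i.i.d., and each is extreme twice with probability $o(1/m)$. The $L$ point sets $\{mp_{h,n}\}_h\cap[0,H]$ therefore converge jointly to independent unit-rate Poisson processes.

*Step 4 (matching allocation).* Select the claims with $Z_{h,b}>v\ell$. There are $O_P(m^{1-v^2})=o_P(T)$ of them. Sample each until its p-value is at most $H/m$ or its sample size is $N$.

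By (a) and (b), whp every extreme p-value appears in the final list. The limiting rejection probability is thus at least
$$\Pr\big(\exists k\le H/\alpha:\ \Gamma_k\le L\alpha k\big).$$
By the ballot identity, this tends to $\min\{1,L\alpha\}$ as $H\to\infty$. Part 1 follows.

*Step 5 (greedy reaches every extreme pair).* Define the *initial run* of $h$ as the consecutive sample sizes $b,b+1,\dots$ at which $Z_{h,n}>v\ell$. As long as some claim is in its initial run, greedy samples such a claim.

The average of $Z_{h,4^ib}$ over $0\le i<i_0$ has variance at most $3/i_0$. A given run therefore reaches size $4^{i_0}b$ with probability at most $m^{-v^2i_0/3}$. This is $o(1/m)$ for a fixed $i_0>3/v^2$. The total length of all initial runs is thus $O_P(m^{1-v^2})=o_P(T)$. By (b), whp greedy observes every extreme pair unless it has already stopped with a rejection.

*Step 6 (greedy's error).* Replacing the smallest p-value by any number cannot decrease $p_{(k)}$ for $k\ge2$. So, if BH does not reject at round 0, it can reject later only through a p-value at most $\alpha/m$. By (10), whp no such value is observed at a sample size above $N$. Up to probability $o(1)$, greedy therefore rejects exactly when one of two events occurs:

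- BH rejects at round 0;
- $p_{h,n}\le\alpha/m$ for some $h$ and some $b<n\le N$.

The first event has probability $\alpha$. By the ballot identity, it is determined by the burn-in p-values below $H/m$, up to an error that vanishes as $m$ and then $H$ tend to infinity. By Step 3, the second event is therefore asymptotically independent of the first, and its probability tends to $1-e^{-(L-1)\alpha}$. Part 2 follows. □
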